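\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}

\title{A One-Outcome Proof of the Efficiency Gain\\ in Generative Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative conformal set is a union of balls around model samples. Zheng and Zhu proved that, for separated modes and suitable budgets, letting the number of samples depend on the input reduces the expected volume to at most $B/R^d$ times that of a fixed count. Here $B$ is the budget, $R$ the ratio of gap to mode width, and $d$ the dimension. Their proof computes the conditional distribution function of the nearest-sample distance across the gap, averages it over inputs, and inverts it. We replace these steps by inspecting one response and one sample in a single outcome. The resulting proof gives the full theorem in one short paragraph. It uses neither mode probabilities nor independence, and it extends to sequential sampling and to modes with tails. We also show that the constant cannot be improved whenever the bound is nontrivial.
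\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a predictive model into a set that contains the response with a prescribed probability \citep{vovk2005}. For a model that produces samples, probabilistic conformal prediction takes this set to be a union of equal balls centered at the samples \citep{wang2023}. The number of samples then matters twice: it is the cost of a prediction, and it affects the radius needed for coverage.

\citet{zheng2026} proposed choosing this number separately for each input, subject to an average budget. Their main efficiency result, Theorem~3 of that paper, shows that such a choice can make the sets far smaller when the response has separated modes. They prove it through a formula for coverage in terms of the probabilities of the modes. None of these probabilities appears in the final bound, which suggests a question: \emph{can the gain be proved without computing any coverage probability?}

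It can, because the radius is a deterministic number, and a lower bound on it may therefore be read from any outcome we choose. By hypothesis, the fixed count covers the response more often at its own radius than at a radius of one mode width. We choose an outcome in which the first radius covers and the second does not. In that outcome a ball reaches from one mode to another, so the radius is at least the gap. Comparing volumes finishes the proof.

This note makes three contributions: ($i$) We prove the theorem by this argument, with the same hypotheses and constant, and recover its companion result for oracle radii. ($ii$) We apply the argument to dependent samples and unbounded supports, where the identities behind the original proof fail. ($iii$) We show that the constant is sharp.

\paragraph{Related work.}
The only earlier proof we know is in Appendix~A.3 of \citet{zheng2026}. The model, the theorem, and the idea that a missed mode forces the radius across a gap are theirs. So are the use of the triangle inequality and the two volume estimates, which we keep. Their proof is already short and elementary; our simplification consists in removing its distributional part.

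Passing from positive probability to a single outcome is the basic step of the probabilistic method \citep{alon2016}. Here it is a form of the familiar fact that a lower quantile belongs to the support of its distribution. Other analyses of conformal set size pursue different goals. \citet{dhillon2024} express the expected size through the distribution of the score, \citet{gao2025} compute sets whose volume competes with that of the best union of balls, and \citet{plassier2025} adapt the radius to improve conditional coverage. Our proofs rely on no result from these works.

\section{Setup and Preliminaries}

Let $(X,Y)$ be an input and a response in $\bR^d$, and write $\mathcal P_x$ for the law of $Y$ given $X=x$. Given $X$, the samples $\widehat Y_1,\widehat Y_2,\ldots$ are drawn from a generator $\widehat f(X)$, independently of each other and of $Y$. We write $\cB(y,r)$ for the closed Euclidean ball and $|\cdot|$ for Lebesgue measure, and we fix $\alpha\in(0,1)$.

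A \emph{count rule} $\kappa$ assigns to each input a count in a candidate set $\cK\subseteq\{1,2,\ldots\}$, possibly with independent randomization. An integer $k$ also denotes the constant rule. At radius $r$, the prediction set is
\[
 \cC_\kappa(r)=\bigcup_{j=1}^{\kappa(X)}\cB(\widehat Y_j,r).
\]
Call $r$ \emph{valid} for $\kappa$ if $\bP\{Y\in\cC_\kappa(r)\}\ge1-\alpha$. A smallest valid radius exists and is finite, since coverage is nondecreasing and right-continuous in $r$ and tends to one. Let $V(\kappa)$ be the expected volume of the set at that radius. For a budget $B\in\cK$, the expected sizes of uniform and adaptive allocation are
\[
 V_F=V(B),\qquad V_A=\inf\{V(\kappa):\bE[\kappa(X)]\le B\}.
\]

\section{Theoretical Analysis}
\label{sec:theory}

We first state the theorem and compare the two proofs, and then turn to extensions. The proofs are collected in Appendix~\ref{app:proofs}.

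\subsection{Efficiency Gain}

\begin{assumption}[Separated modes]
\label{ass:modes}
Fix $\epsilon>0$ and $R>1$. At each input $x$ there are balls $\cB(z_j(x),\epsilon)$, $1\le j\le J(x)$, called \emph{modes}, whose centers are pairwise at least $2(R+1)\epsilon$ apart and whose union has probability one under both $\mathcal P_x$ and $\widehat f(x)$.
\end{assumption}

A mode has width $2\epsilon$. Denote the conditional coverage at this radius by
\[
 c_k(x)=\bP\{Y\in\cC_k(2\epsilon)\mid X=x\}.
\]
This is the function $c_k$ of \citet{zheng2026}. They also give it a closed form, which we do not need; Appendix~\ref{app:further} checks that the two agree.

\begin{theorem}[Efficiency gain; Theorem~3 of \citealp{zheng2026}]
\label{thm:main}
Suppose that Assumption~\ref{ass:modes} holds and that $B\in\cK$ satisfies
\begin{equation}
 \bE[c_B(X)]<1-\alpha\le\max_{\bE[\kappa(X)]\le B}\bE[c_{\kappa(X)}(X)].
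 \label{eq:hyp}
\end{equation}
Then $V_A/V_F\le B/R^d$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\bE[c_{\kappa(X)}(X)]$ is the marginal coverage at radius $2\epsilon$, condition~\eqref{eq:hyp} says that \emph{the radius $2\epsilon$ is invalid for uniform allocation and valid for some rule within the budget}. The proof uses it in this form.

For comparison, the original proof has five steps. It ($i$) splits the nearest-sample distance into two cases, according to whether the mode of $Y$ was sampled; ($ii$) computes the conditional probability of each case from the mode weights and independence; ($iii$) averages over inputs to show that the distribution function of this distance is flat on $[2\epsilon,2R\epsilon)$; ($iv$) inverts that function to locate the radius of every count rule; and ($v$) compares volumes. We replace ($i$)--($iv$) by the triangle inequality for one pair of points, and we need it only for the uniform rule.

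The same argument handles radii that depend on the input. Let $k_\alpha(x)$ be the least $k\in\cK$ with $c_k(x)\ge1-\alpha$.

\begin{proposition}[Oracle radii; Proposition~5 of \citealp{zheng2026}]
\label{prop:oracle}
Under Assumption~\ref{ass:modes}, define $V_A^{\rm or}$ and $V_F^{\rm or}$ like $V_A$ and $V_F$, but using at each input the least radius with conditional coverage at least $1-\alpha$. If $\bE[k_\alpha(X)]\le B\in\cK$ and $p=\bP\{k_\alpha(X)>B\}>0$, then $V_A^{\rm or}/V_F^{\rm or}\le B/(pR^d)$.
\end{proposition}

\subsection{Robustness and Sharpness}

Because the proof inspects a single outcome, the points need to lie in the modes only in that outcome. This gives a more general statement with no loss in the constant.

\begin{proposition}[Tails and sequential sampling]
\label{prop:robust}
Let $X,Y,\widehat Y_1,\widehat Y_2,\ldots$ and a positive integer $K$ have any joint law with $\bE K\le B$. Define $\cC_K(r)$ and $V(K)$ using the first $K$ samples. Take modes with the radii and spacing of Assumption~\ref{ass:modes}, and let $\eta$ be the probability that at least one of $Y,\widehat Y_1,\ldots,\widehat Y_B$ lies outside all the modes at $X$. If
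\begin{equation}
 \bP\{Y\in\cC_B(2\epsilon)\}+\eta<1-\alpha\le\bP\{Y\in\cC_K(2\epsilon)\},
 \label{eq:robust}
\end{equation}
then $V(K)/V_F\le B/R^d$.
\end{proposition}

Proposition~\ref{prop:robust} allows the count to depend on the samples already drawn, and it allows full supports. For example, take $B=2$ and $\alpha=1/10$, and let $\mathcal P_x=\widehat f(x)$ be an equally weighted mixture of the Gaussians $\mathcal N(z_j(x),\sigma^2I)$. Suppose that $J(X)=1$ with probability $3/4$ and $J(X)=3$ otherwise, and draw one and five independent samples, respectively, so that $\bE K=2$. As $\sigma\to0$ we have $\eta\to0$, while the miscoverage at radius $2\epsilon$ tends to $\frac14(\frac23)^2=\frac19>\alpha$ for the fixed count and to $\frac14(\frac23)^5=\frac8{243}<\alpha$ for $K$. Thus \eqref{eq:robust} holds for all small $\sigma>0$, although the distribution function in step~($iii$) is now strictly increasing.

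The volume estimates in the proof are crude, but they lose nothing in the worst case.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Fix $d\ge1$, $R>1$, $\alpha\in(0,1)$, and an integer $B\ge2$. Over all distributions, generators, and finite candidate sets satisfying the hypotheses of Theorem~\ref{thm:main}, the supremum of $V_A/V_F$ is $\min\{1,B/R^d\}$.
\end{proposition}

In the examples that approach this value, the fixed count almost always places its $B$ balls on top of one another. The adaptive rule spends its spare samples at a rare input, where they mostly give disjoint balls.

\section{Conclusion}

The efficiency gain of adaptive allocation follows from one pair of points in different modes and a comparison of volumes. The argument tolerates dependence and tails, and it gives the best possible constant. Like the original theorem, it concerns population radii and assumes that a suitable count rule exists. It does not bound the error made in learning that rule from data.

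\begin{thebibliography}{9}

\bibitem[Alon and Spencer(2016)]{alon2016}
N.~Alon and J.~H. Spencer.
\newblock \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[Dhillon et~al.(2024)]{dhillon2024}
G.~S. Dhillon, G.~Deligiannidis, and T.~Rainforth.
\newblock On the expected size of conformal prediction sets.
\newblock In \emph{AISTATS}, 2024. arXiv:2306.07254.

\bibitem[Gao et~al.(2025)]{gao2025}
C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan.
\newblock Computing high-dimensional confidence sets for arbitrary distributions.
\newblock arXiv:2504.02723, 2025.

\bibitem[Plassier et~al.(2025)]{plassier2025}
V.~Plassier, A.~Fishkov, M.~Guizani, M.~Panov, and E.~Moulines.
\newblock Probabilistic conformal prediction with approximate conditional validity.
\newblock In \emph{ICLR}, 2025. arXiv:2407.01794.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
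\newblock \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Wang et~al.(2023)]{wang2023}
Z.~Wang, R.~Gao, M.~Yin, M.~Zhou, and D.~M. Blei.
\newblock Probabilistic conformal prediction using conditional random samples.
\newblock In \emph{AISTATS}, PMLR 206:8814--8836, 2023.

\bibitem[Zheng and Zhu(2026)]{zheng2026}
M.~Zheng and S.~Zhu.
\newblock Sample-efficient generative conformal prediction.
\newblock arXiv:2610.11349, 2026.

\end{thebibliography}

\appendix

\section{Proofs and Theoretical Results}
\label{app:proofs}

Throughout, $v$ is the volume of a ball of radius $2\epsilon$. Under Assumption~\ref{ass:modes}, we discard the null event on which $Y$ or a sample lies outside the modes at $X$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $r$ be the radius used by uniform allocation. Since $r$ is valid for this rule and $2\epsilon$ is not, some outcome has $Y\in\cC_B(r)\setminus\cC_B(2\epsilon)$, and hence
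\[
 2\epsilon<\|Y-\widehat Y_j\|_2\le r\qquad\text{for some } j\le B.
\]
These two points are too far apart to share a mode, so the triangle inequality gives $r\ge2(R+1)\epsilon-2\epsilon=2R\epsilon$. Every uniform set contains a ball of radius $r$, so $V_F\ge R^dv$. On the other hand, $2\epsilon$ is valid for some rule $\kappa$ within the budget, so
\[
 V_A\le\bE|\cC_\kappa(2\epsilon)|\le\bE[\kappa(X)]\,v\le Bv\le\frac{B}{R^d}\,V_F.\tag*{$\square$}
\]

\subsection{Remaining Proofs for Section~\ref{sec:theory}}
\label{app:further}

Nothing below is used in the proof of Theorem~\ref{thm:main}.

\paragraph{Agreement with the closed form.}
For $r\in[2\epsilon,2R\epsilon)$, a sample is within distance $r$ of $Y$ exactly when it shares the mode of $Y$, so every such radius defines the same $c_k$. If mode $j$ has mass $p_j(x)$ under $\mathcal P_x$ and $\widehat p_j(x)$ under $\widehat f(x)$, independence gives $c_k(x)=1-\sum_jp_j(x)\{1-\widehat p_j(x)\}^k$, the expression of \citet{zheng2026}.

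\paragraph{Proof of Proposition~\ref{prop:oracle}.}
If $k_\alpha(x)>B$, then $c_B(x)<1-\alpha$. The argument of Appendix~\ref{app:main}, applied conditionally on $X=x$, shows that the uniform rule needs radius at least $2R\epsilon$ at $x$. Hence $V_F^{\rm or}\ge pR^dv$. The rule $k_\alpha$ is within the budget and needs radius at most $2\epsilon$, so $V_A^{\rm or}\le Bv$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:robust}.}
Let $r$ be the radius used by uniform allocation. By \eqref{eq:robust}, the event $Y\in\cC_B(r)\setminus\cC_B(2\epsilon)$ has probability greater than $\eta$. It therefore contains an outcome in which $Y,\widehat Y_1,\ldots,\widehat Y_B$ all lie in modes. As in Appendix~\ref{app:main}, this outcome gives $r\ge2R\epsilon$ and $V_F\ge R^dv$. Since $2\epsilon$ is valid for $K$, and $|\cC_K(2\epsilon)|\le Kv$ in every outcome, we have $V(K)\le Bv$. \hfill$\square$

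\paragraph{Proof of Proposition~\ref{prop:sharp}.}
The upper bound follows from Theorem~\ref{thm:main} and $V_A\le V_F$.

\emph{Construction.} Take $\epsilon=1/2$, so that $v$ is the volume of the unit ball, and identify $\bR$ with a coordinate axis of $\bR^d$. Choose integers $J,n\ge2$ with $\delta=1/n\le\min\{\alpha,1-\alpha\}$, and put
\[
 N=1+(B-1)n,\qquad h(k)=1-(1-1/J)^k,\qquad q=\frac{1-\alpha-\delta h(N)}{1-\delta}.
\]
Then $N>B$, $1-\delta+\delta N=B$, $q\in[0,1]$, and $h$ is strictly increasing. Let $\cK=\{1,\ldots,N\}$, and let $X$ take two values.
\begin{itemize}
\item At the \emph{common} input, of probability $1-\delta$, the generator always returns $0$. The response is $1$ with probability $q$ and $-R$ otherwise. The mode centers are $1/2$ and $-R-1/2$.
\item At the \emph{rare} input, of probability $\delta$, the generator is uniform on the points $j(R+1)$, $1\le j\le J$, and the response is uniform on the points $j(R+1)+1$. The mode centers are $j(R+1)+1/2$.
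\end{itemize}
Assumption~\ref{ass:modes} holds, and each distance between the response and a sample is either $1$ or at least $R$. The coverage of a rule $\kappa$ is thus zero at radii below $1$, and at radii in $[1,R)$ it equals
\begin{equation}
 (1-\delta)q+\delta\,\bE[h(\kappa(X))\mid\text{rare}]
 =1-\alpha-\delta\,\bE[h(N)-h(\kappa(X))\mid\text{rare}].
 \label{eq:example}
\end{equation}
This is below $1-\alpha$ for the fixed count $B$. It equals $1-\alpha$ for the rule with one sample at the common input and $N$ at the rare one, whose mean count is $B$. Hence \eqref{eq:hyp} holds.

\emph{Uniform allocation.} The radius $R$ always covers at the common input, so it is valid because $\delta\le\alpha$. All samples coincide at that input, which gives $V_F\le(1-\delta+\delta B)R^dv$.

\emph{Adaptive allocation.} A rule that uses a radius of at least $R$ has $V(\kappa)\ge R^dv$. Any other rule uses a radius in $[1,R)$, and by \eqref{eq:example} it almost surely draws $N$ samples at the rare input. These take $Jh(N)$ distinct values in expectation, and unit balls around distinct values are disjoint because $R+1>2$. Such a rule therefore has $V(\kappa)\ge\{1-\delta+\delta Jh(N)\}v$. Combining the bounds,
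\[
 \frac{V_A}{V_F}\ge\frac{\min\{R^d,\;1-\delta+\delta Jh(N)\}}{(1-\delta+\delta B)R^d}.
\]
As $J\to\infty$, we have $Jh(N)\to N$, so the numerator tends to $\min\{R^d,B\}$. Letting $n\to\infty$ afterwards gives $\min\{1,B/R^d\}$. \hfill$\square$

\end{document}
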